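\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\numberwithin{thm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\vol}{vol}

\title{Minimal dispersion for intersections of many caps in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\disp_{\cL_k}(n,d)$ be the minimal dispersion of $n$ points on the sphere $\Sp^d$ with respect to intersections of $k$ spherical caps. We show that it is of order exactly $dk\ln\ln k/n$ when $d$ is large, $\ln^{10}d\le\ln k\le d^{1/20}$ and $k^2\le n\le k^{\ln k}$. Thus in this range no point set avoids the iterated logarithm, and independent uniform points are optimal up to an absolute constant. The lower bound rests on a covering lemma for set systems with sets of unbounded size. We also prove the lower bound $c\min\{1,dk/n\}$ for $2\le k\le 2^d$, and the upper bound $Cd(k\ln\ln n+\ln^2n)/n$ for $3\le n\le\exp(d^{1/10})$.
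\end{abstract}

\section{Introduction and results}

Let $\sigma$ be the normalized Lebesgue measure on the unit sphere $\Sp^d\subset\R^{d+1}$, and let $\cL_k$ be the family of intersections of at most $k$ spherical caps of arbitrary radii. For a finite set $P\subset\Sp^d$ put
\[
\disp_{\cL_k}(P):=\sup\{\sigma(A)\colon A\in\cL_k,\ A\cap P=\emptyset\},
\]
and define the minimal dispersion by
\[
\disp_{\cL_k}(n,d):=\inf_{|P|=n}\disp_{\cL_k}(P).
\]
We study its order when $n$, $d$ and $k$ are all large. Throughout, $c,C,c_1,C_1,\dots$ denote positive absolute constants.

Dispersion on the sphere was considered by Rote and Tichy \cite{RT} for intersections of two hemispheres, and by Prochno and Rudolf \cite{PR} for $k=2$. Litvak, Sonnleitner and Szczepanski \cite{LSS} treated $k=1$ and general $k$. For $k=1$ the problem is equivalent to covering the sphere by equal caps. From the coverings of B\"or\"oczky and Wintsche \cite{BW} they obtained
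\begin{equation}\label{eq:caps}
n\cdot\disp_{\cL_1}(n,d)\le C\,d\ln\ln\frac{2n}{d}\qquad\text{for }n\ge2d.
\end{equation}
For $k\ge2$ they proved
\begin{equation}\label{eq:vc}
n\cdot\disp_{\cL_k}(n,d)\le C\,dk\ln k\,\ln\Big(\frac{n}{c\,dk\ln k}\Big)\qquad\text{for }n\ge C\,dk\ln k.
\end{equation}
The factor $dk\ln k$ is the order of the VC-dimension of $\cL_k$ for $d\ge4$, see \cite{BEHW,CMK}. We know of no earlier lower bound for $\disp_{\cL_k}(n,d)$ which grows with $k$.

Both bounds come from random constructions, and the basic question is whether their logarithmic factors are necessary. For caps this is the spherical form of the gap between the bounds $cd$ and $Cd\ln d$ of Coxeter, Few and Rogers \cite{CFR,Rog} for covering $\R^d$ by balls. Such factors are known to be necessary for specially constructed set systems \cite{KPW} and, very recently, for specially constructed convex bodies \cite{OAI}. In our problem the test sets are given, and a lower bound has to hold for every point set, however structured.

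Our main result answers the question for intersections of many caps.

\begin{thm}\label{thm:main}
Let $d$ be larger than an absolute constant and let $\ln^{10}d\le\ln k\le d^{1/20}$. Then
\[
c\,dk\ln\ln k\le n\cdot\disp_{\cL_k}(n,d)\le C\,dk\ln\ln k\qquad\text{for }\ k^2\le n\le k^{\ln k}.
\]
Independent uniformly distributed points satisfy the upper bound with probability at least $1-e^{-dk}$.
\end{thm}

In this range the order is given neither by the number of parameters nor by the VC-dimension. The two logarithms in \eqref{eq:vc} can be replaced by one iterated logarithm, as in \eqref{eq:caps}, and that one cannot be removed. Theorem~\ref{thm:main} is an immediate consequence of the next two theorems, each of which holds in a wider range.

\begin{thm}\label{thm:lower}
Let $d$ be larger than an absolute constant and let $\ln^{10}d\le\ln k\le d^{1/10}$. Then
\[
n\cdot\disp_{\cL_k}(n,d)\ge c\,dk\ln\ln k\qquad\text{for }\ n\ge k^2.
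\]
\end{thm}

\begin{thm}\label{thm:upper}
Let $d,k\ge2$. Then
\[
n\cdot\disp_{\cL_k}(n,d)\le C\,d\,(k\ln\ln n+\ln^2n)\qquad\text{for }\ 3\le n\le\exp(d^{1/10}).
\]
Independent uniformly distributed points satisfy this bound with probability at least $1-e^{-dk}$.
\end{thm}

A simpler argument gives a lower bound without the iterated logarithm, which also applies to small $k$.

\begin{thm}\label{thm:linear}
Let $d\ge2$, $n\ge1$ and $2\le k\le2^d$. Then
\[
\disp_{\cL_k}(n,d)\ge c\min\{1,dk/n\}.
\]
\end{thm}

In particular, if $3\le n\le\exp(d^{1/10})$ and $\max\{2,\ln^2n\}\le k\le n/d$, then the minimal dispersion is of order $dk/n$ up to a factor $\ln\ln n$.

We describe the proof of Theorem~\ref{thm:lower}. The natural approach is to remove caps which contain many more points than their measure predicts. For an arbitrary point set we can find such caps only when they contain at most about $d$ points, and this gives Theorem~\ref{thm:linear}. To remove $d\ln\ln k$ points per cap, we use typical caps instead and choose them to overlap little \emph{on the point set}. There are about $(\ln k)^{cd}$ essentially different caps of measure $1/k$, and this is enough for a semi-random covering procedure. It covers all the points by caps of bounded total measure. By \v{S}id\'ak's inequality \cite{Sid}, such caps miss a fixed proportion of the sphere. This last observation follows the use of \v{S}id\'ak's inequality by Hoehner and Kur \cite{HK}.

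\begin{rem}
The method needs many caps. It does not decide whether \eqref{eq:caps} is sharp, nor whether a factor $\ln n$ is needed for fixed $d$ and $k\ge2$. We have not optimized the exponents in the restrictions on $k$ and $n$.
\end{rem}

The paper is organized as follows. Section~\ref{sec:prelim} contains volume bounds, a lemma on random signs and the covering lemma. Theorem~\ref{thm:linear} is proved in Section~\ref{sec:linear}, Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

The word ``large'' means larger than a suitable absolute constant. We write $\sigma$ for the uniform probability measure on any sphere under consideration and $\gamma$ for the standard Gaussian measure. Caps may be open or closed, since this does not affect the dispersion. A single point counts as a cap.

\subsection{Volume bounds}

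Let $B(u,\varphi)\subset\Sp^d$ be the cap with center $u$ and geodesic radius $\varphi$, and let $V(\varphi)$ be its measure. Let $Q(t)=\IP[\xi\ge t]$ for a standard Gaussian variable $\xi$. We use the following standard facts.

\begin{lem}\label{lem:vol}
\begin{enumerate}[label=(\roman*)]
\item The ratio $V(\varphi)/\sin^d\varphi$ increases on $(0,\pi/2]$, so it is at most $1/2$ there. Also, $V(\psi)\le(\psi/\varphi)^dV(\varphi)$ for $0<\varphi\le\psi\le\pi$.
\item If $0\le t\le t'$, then $Q(t')\le e^{(t^2-t'^2)/2}Q(t)$. If $0\le s\le\min\{1,t\}$, then $Q(t-s)\le Ce^{st}Q(t)$.
\item Let $x$ be uniform on $\sqrt D\,\Sp^{D-1}$. Its projection to a subspace of dimension $q\le D-2$ has density at most $1$. If $q\le2$ and $D$ is large, this density is at most $Ce^{-|y|^2/2}$ everywhere, and at least $ce^{-|y|^2/2}$ for $|y|\le D^{1/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $V(\varphi)$ is proportional to $\int_0^{\sin\varphi}r^{d-1}(1-r^2)^{-1/2}\dd r$ on $(0,\pi/2]$, which gives the first part of (i). The second part is \cite[Lemma~2.1]{LSS}. Part (ii) holds since $Q(t)e^{t^2/2}$ is decreasing and of order $1/(1+t)$. The density in (iii) equals
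\[
\frac{\Gamma(D/2)}{\Gamma((D-q)/2)(\pi D)^{q/2}}\Big(1-\frac{|y|^2}{D}\Big)^{(D-q-2)/2}\qquad\text{for }|y|<\sqrt D.\qedhere
\]
\end{proof}

\subsection{Random signs}

\begin{lem}\label{lem:signs}
Let $h_1,\dots,h_q$ be nonzero vectors and let $b>0$. Let $v_1,\dots,v_N$ be vectors such that for each $i$ there is $j$ with $\ip{h_j}{v_i}\ge b$. Then some $h=\sum_j\pm h_j$ satisfies $|h|^2\le8\sum_j|h_j|^2$ and $\ip{h}{v_i}\ge b$ for at least $N/8$ indices $i$.
\end{lem}

\begin{proof}
Choose the signs independently and uniformly. Suppose $\ip{h_j}{v_i}\ge b$. With probability at least $1/4$, the sign of $h_j$ is positive and the other terms together contribute a nonnegative amount to $\ip{h}{v_i}$. Hence the proportion $F$ of indices with $\ip h{v_i}\ge b$ satisfies
\[
\E\Big[F-\frac{|h|^2}{8\sum_j|h_j|^2}\Big]\ge\frac18.
\]
Any outcome for which the bracket is at least $1/8$ has both properties.
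\end{proof}

\subsection{A covering lemma}

A fractional cover by sets of size $L$ can always be turned into a cover at the cost of a factor $1+\ln L$. We need a condition under which the cost is an absolute constant. The proof is a version of R\"odl's nibble \cite{Rod,PS}, with a reweighting of the kind used by Ford, Green, Konyagin, Maynard and Tao \cite{FGKMT}. In addition we shrink the sets at random in each round, which keeps the relevant second moment from growing.

Let $\nu$ be a finite measure on the subsets of a finite set $Y$. For $J\subset Y$ put $\nu[J]=\nu(\{S\colon S\supset J\})$. Thus $\nu[\emptyset]$ is the total mass, and $\nu[v]:=\nu[\{v\}]$ is the degree of $v$. If all degrees are at most $1$, put
\[
M(\nu)=\nu[\emptyset]+\sum_{v\in Y}(1-\nu[v]),\qquad\Psi(\nu)=\sum_{|J|\ge2}\nu[J]^2.
\]

\begin{lem}\label{lem:cover}
Let $\nu$ be supported on sets of size at most $L$, where $L\ge1$, and let all degrees be at most $1$. Then $Y$ can be covered by at most
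\[
12\big(M(\nu)+1000L^5\Psi(\nu)\big)
\]
sets, each of which is a singleton or belongs to the support of $\nu$.
\end{lem}

\begin{proof}
Write $M=M(\nu)$, $\Psi=\Psi(\nu)$ and $\Theta=M+1000L^5\Psi$. We describe one round of a random procedure.

Put $\zeta=1/(200L^4)$. Remove all sets containing a pair $J$ with $\nu[J]>\zeta$. Their mass is at most $\Psi/\zeta$. Then add mass to singletons until all degrees equal $1$. The resulting measure $\mu$ satisfies $\Psi(\mu)\le\Psi$, and its total mass $M_0$ satisfies
\[
|Y|/L\le M_0\le M+200L^5\Psi.
\]
Select sets according to a Poisson process with intensity $(\ln8)\mu$, and let $Y'$ be the set of uncovered points. The expected number of selected sets is at most $3\Theta$. The mass of the sets meeting a given $I\subset Y$ lies between $|I|-\binom{|I|}2\zeta$ and $|I|$. Hence, with $\kappa=1/(32L^2)$,
\begin{equation}\label{eq:void}
8^{-|I|}\le\IP[I\subset Y']\le(1+\kappa)8^{-|I|}\qquad\text{for }|I|\le2L.
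\end{equation}

Let $\tilde\mu$ be obtained from $\mu$ by keeping each element of a set independently with probability $1/4$. Define
\[
\mu'(\{I\})=\tfrac12\,8^{|I|}\,\mathbf 1_{I\subset Y'}\,\tilde\mu(\{I\}).
\]
By \eqref{eq:void}, $\E\mu'[\emptyset]\le\frac{1+\kappa}2M_0$ and $\E\mu'[v]\ge\frac18$. If $S$ and $S'$ are thinned independently to $I$ and $I'$, then each element of $S\cap S'$ lies in $I\cap I'$ with probability $1/16$. Applying \eqref{eq:void} to $I\cup I'$ gives
\begin{align*}
\E\,\mu'[J]^2
&\le\frac{1+\kappa}4\iint\mathbf 1_{J\subset I\cap I'}\,8^{|I\cap I'|}\dd\tilde\mu(I)\dd\tilde\mu(I')\\
&\le\frac{1+\kappa}4\iint\mathbf 1_{J\subset S\cap S'}\,2^{-|J|}\Big(\frac32\Big)^{|S\cap S'|-|J|}\dd\mu(S)\dd\mu(S')\\
&=\frac{1+\kappa}4\sum_{F\supset J}2^{-|F|}\mu[F]^2.
\end{align*}
Summing over $|J|\ge2$ yields $\E\Psi(\mu')\le\Psi/2$.

For $J=\{v\}$ the term $F=J$ contributes $(1+\kappa)/8$. Since $\IP[v\in Y']=1/8$ and $\mu'[v]=0$ for $v\notin Y'$, we get
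\[
\E\sum_{v\in Y'}(\mu'[v]-1)^2\le\kappa|Y|+\Psi.
\]
Using $|x|\le\frac1{8L}+2Lx^2$, we deduce
\[
\E\sum_{v\in Y'}|\mu'[v]-1|\le\tfrac3{16}M_0+2L\Psi.
\]

Finally, for each $v$ with $\mu'[v]>1$, delete $v$ from every set with probability $1-1/\mu'[v]$. This gives a measure $\nu'$ on the subsets of $Y'$ with degrees at most $1$. It has the same total mass as $\mu'$, and $\Psi(\nu')\le\Psi(\mu')$. Therefore
\[
\E M(\nu')\le\tfrac34M_0+2L\Psi\le\tfrac34M+152L^5\Psi,
\]
and the new value $\Theta'$ satisfies $\E\Theta'\le\frac34\Theta$.

Repeat the round with $(Y',\nu')$, and so on. At each stage the number of uncovered points is at most $L$ times the current value of $\Theta$, so the procedure ends almost surely. The expected total number of selected sets is at most $3\Theta\sum_{i\ge0}(3/4)^i=12\Theta$. Each of them is contained in a singleton or in a member of the support of $\nu$.
\end{proof}

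\section{Lower bounds via random signs}\label{sec:linear}

The following lemma is related to classical bounds for multiple packings, see Few \cite{Few}.

\begin{lem}\label{lem:linear}
Given $m$ points on $\Sp^d$, all but at most $d$ of them can be covered by at most $Cm/d$ caps of total measure at most $1/100$.
\end{lem}

\begin{proof}
For bounded $d$ we use single points, so let $d$ be large. We claim that, for integers $C\sqrt d\le\ell\le m'$ and any $m'$ points, some cap of measure at most $2(\ell/m')e^{-d/(16\ell)}$ contains at least $\ell/8$ of them. Put $\beta^2=1/(8\ell)$.

Suppose first that $\ell/m'\ge1/4$. Apply Lemma~\ref{lem:signs} to $\ell$ of the points, with $h_j=v_j$ and $b=1$. At least $\ell/8$ of them lie in a cap of radius $\arccos\beta$, and Lemma~\ref{lem:vol}(i) gives the claim.

Otherwise choose $\varphi$ with $V(\varphi)=\ell/m'$. By Lemma~\ref{lem:vol}(iii), $\cos\varphi\ge c/\sqrt d\ge2\beta^2$. By averaging, some cap $B(u,\varphi)$ contains at least $\ell$ points. Write $\ell$ of them as $v=u\cos\psi_v+\omega_v\sin\psi_v$, with $0\le\psi_v\le\varphi$ and unit vectors $\omega_v\perp u$. Lemma~\ref{lem:signs} gives a unit vector $e\perp u$ with $\ip e{\omega_v}\ge\beta$ for at least $\ell/8$ of them. Put $u'=u\cos\varphi+\beta e\sin\varphi$. For these points
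\[
\ip{u'}v\ge\cos\varphi\cos\psi_v+\beta^2\sin\varphi\sin\psi_v\ge|u'|^2.
\]
Indeed, the middle expression is concave in $\psi_v$. It equals $|u'|^2$ at $\psi_v=\varphi$, and it is at least $|u'|^2$ at $\psi_v=0$ because $\cos\varphi\ge2\beta^2$. So these points lie in a cap of radius $\varphi'$ with $\sin^2\varphi'=1-|u'|^2=(1-\beta^2)\sin^2\varphi$. The claim follows from Lemma~\ref{lem:vol}(i).

Apply the claim repeatedly, as long as the number $m'$ of uncovered points exceeds $\max\{d,m/d\}$. While $2^{-i}m<m'\le2^{1-i}m$, where $1\le i\le1+\log_2d$, use $\ell_i=\lfloor d/(C_1i)\rfloor$. This phase uses at most $16\cdot2^{-i}m/\ell_i$ caps, of total measure at most $32e^{-C_1i/16}$. For large $C_1$, the sums over $i$ are at most $Cm/d$ and $1/100$, respectively. If more than $d$ points remain, then at most $m/d$ remain, and we cover them one by one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
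Let $|P|=n$. By averaging, some cap of measure $\min\{1,(d-1)/n\}$ contains at most $d-1$ points of $P$. A linear hyperplane through these points and the center of the cap cuts it into two empty open halves. This proves the theorem for bounded $k$. So assume that $k$, and hence $d$, is large.

Let $\eps=c_1\min\{1,dk/n\}$ with $c_1$ small. By averaging, some zone $Z=\{x\colon|\ip ex|\le w\}$ of measure $\eps$ contains at most $c_1dk$ points of $P$. Here $w^2\le1/(100d)$ by Lemma~\ref{lem:vol}(iii). Let $\pi x\in\Sp^{d-1}$ be the normalized projection of $x\in Z$ to $e^\perp$.

By Lemma~\ref{lem:linear}, the projections of all but $d-1$ points of $P\cap Z$ lie in at most $k-3$ caps $B(u_i,\varphi_i)\subset\Sp^{d-1}$ of total measure at most $1/100$. Increase all radii below $1/8$ to $1/8$. Since $k\le2^d$, the total measure stays below $1/50$. After multiplying the radii by $1+1/d$ it is below $3/50$, by Lemma~\ref{lem:vol}(i). In particular $s_i:=\cos((1+1/d)\varphi_i)>0$.

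If $\pi x\in B(u_i,\varphi_i)$, then $\ip{u_i}x\ge\sqrt{1-w^2}\cos\varphi_i>s_i$. Conversely, $\ip{u_i}x>s_i$ implies $\ip{u_i}{\pi x}>s_i$. Thus the set $\{x\in Z\colon\ip{u_i}x\le s_i\text{ for all }i\}$ has measure at least $\eps/2$ and contains at most $d-1$ points of $P$. One of the two open hemispheres bounded by a hyperplane through these points cuts from it an empty member of $\cL_k$ of measure at least $\eps/4$.
\end{proof}

\section{Lower bounds via fractional covers}\label{sec:lower}

For $u\in\Sp^{D-1}$ we call
\[
H(u,t)=\{y\in\Sp^{D-1}\colon\sqrt D\,\ip uy\ge t\}
\]
a cap of height $t$. In this section $\tau$ is defined by $Q(\tau)=1/k$, so that $\ln k\le\tau^2\le2\ln k$ for large $k$. The main step is the following proposition.

\begin{prop}\label{pro:separated}
Let $D$ be large, $\lambda=\ln D$, $T=\ln k$ and $\frac12\lambda^{10}\le T\le2D^{1/10}$. Put $L=\lfloor(D\ln T)/100\rfloor$. Let $Y\subset\Sp^{D-1}$ consist of at most $kL$ points with mutual Euclidean distances at least $1/(3\lambda^2)$. Then $Y$ can be covered by $37k$ caps of height $\tau-1/\tau$.
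\end{prop}

\begin{proof}
As long as some cap of height $\tau-1/\tau$ contains more than $L$ of the remaining points, select it and delete these points. This uses at most $k$ caps. It remains to cover $Y$ by $36k$ caps under the assumption that
\begin{equation}\label{eq:light}
|Y\cap H(u,\tau-1/\tau)|\le L\qquad\text{for all }u.
\end{equation}
We construct a random subset $S$ of a random cap and apply Lemma~\ref{lem:cover} to its law.

Put $a=\lambda^2$, $b=\lambda^4$ and $\alpha=a/\tau^2$. Let $g_0,g_1$ be independent standard Gaussian vectors in $\R^D$, and let $g=\sqrt{1-\alpha}\,g_0+\sqrt\alpha\,g_1$. Call a vector typical if its squared norm differs from $D$ by at most $D/\tau^2$. Each of $g_0$ and $g$ is typical with probability at least $1-2e^{-cD/\tau^4}$.

\medskip\noindent\emph{Step 1: removing correlated subsets.}
Fix a typical $g_0$. Put $u=g_0/|g_0|$, $\bar v=v-\ip vuu$ and
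\[
Z=\{v\in Y\colon\tau-a/\tau\le\ip{g_0}v\le\tau\}.
\]
For $J\subset Z$ let $h_J=\sum_{v\in J}\bar v$. Call $J$ bad if $|J|\le L$ and $|h_J|^2>b|J|$. By some fixed rule, choose a maximal family of disjoint inclusion-minimal bad sets, and let $Z'$ be their union. Then $Z\setminus Z'$ has no bad subset. We claim that $|Z'|\le8L$.

If $J$ is a minimal bad set and $v\in J$, then $|h_J-\bar v|^2\le b(|J|-1)$. Consequently
\[
\ip{h_J}v=\ip{h_J}{\bar v}\ge b/2\qquad\text{and}\qquad|h_J|^2\le2b|J|.
\]
Suppose $|Z'|>8L$, and take a subfamily whose total size lies in $(8L,9L]$. By Lemma~\ref{lem:signs} there is a unit vector $e\perp u$ such that more than $L$ points of $Z$ satisfy $\ip ev\ge\beta$, where $\beta^2=b/(576L)$. They also satisfy $\ip uv\ge s:=(\tau-a/\tau)/|g_0|$. Hence they lie in the cap of height $\sqrt{D(s^2+\beta^2)}$ centered in the direction of $su+\beta e$. But
\[
D(s^2+\beta^2)\ge\tau^2-2a-1+\lambda^3/576\ge\tau^2,
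\]
which contradicts \eqref{eq:light}. This proves the claim.

Define
\[
S=\{v\in Z\setminus Z'\colon\ip gv\ge\tau\}
\]
if both $g_0$ and $g$ are typical, and $S=\emptyset$ otherwise. Then $S\subset H(g/|g|,\tau-1/\tau)$, so $|S|\le L$. Let $\nu$ be $k$ times the law of $S$. Its degrees are at most $kQ(\tau)=1$.

\medskip\noindent\emph{Step 2: the degrees are close to one.}
For $v\in Y$ put $\xi=\ip gv$. Then
\[
\tau(\ip{g_0}v-\tau)=\sqrt{1-\alpha}\,\tau(\xi-\tau)-\tau^2(1-\sqrt{1-\alpha})+\sqrt a\,\xi',
\]
where $\xi'$ is standard Gaussian and independent of $\xi$. The subtracted term lies in $[a/2,3a/4]$. So $v\in Z$ whenever $0\le\tau(\xi-\tau)\le a/4$ and $|\xi'|\le\sqrt a/4$. By Lemma~\ref{lem:vol}(ii), given $\xi\ge\tau$, these conditions fail with probability at most $e^{-ca}$.

Next, given $g_0$, a point $v\in Z'$ can satisfy $\ip gv\ge\tau$ only if $\ip{g_1}v\ge\sqrt a/2$. This has probability at most $e^{-a/8}$. Altogether,
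\[
\E\,|\{v\in Y\setminus S\colon\ip gv\ge\tau\}|\le Le^{-ca}+8Le^{-a/8}+4kLe^{-cD/\tau^4}\le1.
\]
The left side equals $k^{-1}\sum_v(1-\nu[v])$. Hence $M(\nu)\le2k$.

\medskip\noindent\emph{Step 3: the second moment.}
Let $p_j=\max_{|J|=j}\IP[J\subset S]$. Then
\begin{equation}\label{eq:psi}
\Psi(\nu)=\int\sum_{J\subset S,\ |J|\ge2}\nu[J]\dd\nu(S)\le k\sum_{j=2}^L\binom Ljkp_j.
\end{equation}
Distinct $v,v'\in Y$ satisfy $|v+v'|^2\le4-1/(9\lambda^4)$. They both lie in $S$ with probability at most $Q(2\tau/|v+v'|)$. By Lemma~\ref{lem:vol}(ii),
\begin{equation}\label{eq:pairs}
kp_j\le e^{-c\lambda^6}\qquad\text{for }j\ge2.
\end{equation}
If a $j$-set $J$ is contained in some value of $S$, then Step 1 gives
\[
\Big|\sum_{v\in J}v\Big|^2\le j^2(\tau^2+2)/D+bj.
\]
The event $J\subset S$ implies $\ip{g/|g|}{\sum_{v\in J}v}\ge j(\tau-1/\tau)/\sqrt D$. This confines $g/|g|$ to a cap of radius $\psi<\pi/2$ with
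\[
\cos^2\psi=\frac{\tau^2-2}{\tau^2+2+bD/j}.
\]
Since $bD/j\ge4$, Lemma~\ref{lem:vol}(i) yields
\begin{equation}\label{eq:large}
p_j\le\Big(1+\frac{Tj}{3bD}\Big)^{-(D-1)/2}.
\end{equation}
We split the sum in \eqref{eq:psi} into four ranges.
\begin{itemize}
\item For $j\le24b$, the binomial coefficients sum to at most $e^{C\lambda^5}$, and we use \eqref{eq:pairs}.
\item For $24b<j\le3bD/T$, inequality \eqref{eq:large} gives $kp_j\le e^{T-Tj/(12b)}\le e^{-\lambda^6j/48}$, while $\binom Lj\le e^{2\lambda j}$.
\item For $3bD/T<j\le D/\sqrt T$, we have $p_j\le2^{-(D-1)/2}$. The binomial coefficients sum to at most $(e\sqrt T\ln T)^{D/\sqrt T}\le e^{D/100}$, and $k\le e^{D/100}$.
\item For $j>D/\sqrt T$, we use $b\le(2T)^{2/5}$ to get $p_j\le T^{-(D-1)/22}$. The binomial coefficients sum to at most $2^L\le T^{D/100}$.
\end{itemize}
Each range contributes at most $e^{-\lambda^2}$ to the sum. Thus $1000L^5\Psi(\nu)\le k$. By Lemma~\ref{lem:cover}, $Y$ is covered by $36k$ sets, each contained in a cap of height $\tau-1/\tau$.
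\end{proof}

The next lemma reduces an arbitrary point set to a separated one. We pass to a region formed by a thin zone, which breaks up small clusters, and a wide zone, which treats each large cluster as a whole.

\begin{lem}\label{lem:thin}
Let $d$ be large, $D=d+1$, $\lambda=\ln d$ and $\rho=\lambda^{-2}$. Let $P\subset\Sp^d$ have $n$ points, let $0<\eps\le e^{-\lambda^2}$, and put $m=\eps n$. Then there are orthonormal vectors $e_1,e_2$ and numbers $0<w\le1$ and $1<t\le2\lambda$ such that
\[
W=\{x\in\Sp^d\colon\sqrt D\,|\ip{e_1}x|\le w,\ \ t\le\sqrt D\,\ip{e_2}x\le t+1\}
\]
has measure at least $c\eps$, and $P\cap W=P_1\cup P_2\cup P_3$, where
\begin{enumerate}[label=(\roman*)]
\item $|P_1|\le Cm$, and no distance between points of $P_1$ lies in $[1/d,\rho]$;
\item $P_2$ is covered by at most $Cm/d^2$ Euclidean balls of radius $2\rho$;
\item $|P_3|\le Cm/\lambda$.
\end{enumerate}
\end{lem}

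\begin{proof}
For $v\in P$ let $N(v)$ be the number of points of $P$ within distance $\rho$ of $v$. Consider the values $p=d^{-7j}$ for integers $1\le j\le\lambda/7$, and put $w=\eps/p\le1$. Call $v$ sparse if $wN(v)\le d^{-2}$, dense if $wN(v)\ge d^4$, and exceptional otherwise. Each point is exceptional for at most one $j$. So we can fix $j$ for which at most $Cn/\lambda$ points are exceptional.

Define $t$ by $Q(t)=p$. Then $t\le\sqrt2\,\lambda$, and $c\eps\le\sigma(W)\le C\eps$ by Lemma~\ref{lem:vol}. Choose the orthonormal pair $(e_1,e_2)$ uniformly at random. On average $W$ contains at most $Cm$ points of $P$ and at most $Cm/\lambda$ exceptional ones. We put the latter in $P_3$. By Lemma~\ref{lem:vol}(ii),(iii),
\begin{equation}\label{eq:cond}
\IP[\sqrt D\,\ip{e_2}y\ge s\mid e_1]\le CQ(s)\qquad\text{for }|y|\le1,\ 0<s\le\sqrt d.
\end{equation}

Suppose that $1/d\le|v-v'|\le\rho$. If both points lie in $W$, then the projection of $\sqrt D\,e_1$ to their span lies in a parallelogram of area at most $8dw^2$. Hence $\IP[v,v'\in W]\le Cdw^2p$. So the expected number of sparse points of $W$ having such a partner in $P\cap W$ is at most $Cm/d$. We put these in $P_3$, and the other sparse points of $W$ in $P_1$.

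Let $Z$ be a maximal set of dense points with mutual distances greater than $2\rho$. The balls of radius $\rho$ around them are disjoint, so $|Z|\le nw/d^4$. Assign to each dense $v$ a point $z(v)\in Z$ within distance $2\rho$. Call $z\in Z$ active if $\sqrt D\,\ip{e_2}z\ge t-1$. The expected number of active points is at most $C|Z|e^tp\le Cm/d^2$. Let $P_2$ consist of the dense points $v\in W$ for which $z(v)$ is active.

Any other dense point $v\in W$ satisfies $\sqrt D\,\ip{e_2}{v-z(v)}\ge1$. By \eqref{eq:cond}, a given dense point is of this kind with probability at most $Cwe^{-\lambda^4/8}\le\eps/d$. We put these points in $P_3$. Markov's inequality now gives a pair $(e_1,e_2)$ satisfying (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove the bound with $\cL_{C_1k}$ in place of $\cL_k$, assuming only $\frac12\ln^{10}d\le\ln k\le d^{1/10}$ and $n\ge k^2$. The theorem follows on replacing $k$ by $\lfloor k/C_1\rfloor$.

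Let $m=c_1dk\ln\ln k$ with $c_1$ small, and let $\eps=m/n$. Then $\eps\le e^{-\ln^2d}$, so Lemma~\ref{lem:thin} applies to any set $P$ of $n$ points. We keep its notation, except that from now on $D=d-1$ denotes the dimension of $E=\{e_1,e_2\}^\perp$. For $x\in W$ let $x'$ be its projection to $E$, and let $\pi x=x'/|x'|$. For $x,y\in W$ we have
\[
|x'|\ge1-C\lambda^2/d,\qquad|\pi x-x|\le C\lambda/\sqrt d,\qquad|\pi x-\pi y|\le3|x-y|.
\]
We cover $\pi(P\cap W)$ by caps of the unit sphere of $E$.

On $P_1$, being at distance less than $1/d$ is an equivalence relation. Choose one point from each class. Their projections are $\rho/2$-separated. For small $c_1$, Proposition~\ref{pro:separated} covers them by $37k$ caps of height $\tau-1/\tau$. Since $3/\sqrt d\le1/\tau$, the concentric caps of height $\tau-2/\tau$ cover $\pi(P_1)$.

The points of $P_2$ in any one ball of radius $2\rho$ project into a single cap of height $\tau$. So $k$ such caps cover $\pi(P_2)$.

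Since $|P_3|\le Cdk$ and $d\le k$, Lemma~\ref{lem:linear} covers $\pi(P_3)$ by at most $Ck$ caps of total measure at most $1/100$. Their heights exceed $1$. Lower all heights above $\tau$ to $\tau$. By Lemma~\ref{lem:vol}(iii), each of the other caps, of height $s$ say, has measure at least $cQ(s)$.

Altogether $\pi(P\cap W)$ is covered by at most $Ck$ caps $H(u_i,t_i)$ with $1\le t_i\le\tau$ and $\sum_iQ(t_i)\le C$. Put
\[
A=\{x\in W\colon\sqrt D\,\ip{u_i}x\le t_i-1/\tau\text{ for all }i\}\in\cL_{C_1k}.
\]
Since $t_i|x'|>t_i-1/\tau$ on $W$, we have $A\cap P=\emptyset$.

Let $g$ be a standard Gaussian vector in $E$. \v{S}id\'ak's inequality \cite{Sid} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with Lemma~\ref{lem:vol}(ii) it gives
\[
\IP\big[|\ip{u_i}g|\le t_i-2/\tau\text{ for all }i\big]\ge\prod_i\big(1-2Q(t_i-2/\tau)\big)\ge c_2.
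\]
For large $d$, we also have $|g|\ge\sqrt D(1-\tau^{-2})$ with probability at least $1-c_2/2$. If both events occur, then $\sqrt D\,\ip{u_i}{g/|g|}\le t_i-1/\tau$ for all $i$. When $x$ is uniform in $W$, the point $\pi x$ has the same law as $g/|g|$, and $|x'|\le1$. Therefore
\[
\sigma(A)\ge\frac{c_2}2\,\sigma(W)\ge c\,\frac{dk\ln\ln k}n.\qedhere
\]
\end{proof}

\section{Upper bounds via finite families of test sets}\label{sec:upper}

As in \cite{Lit,LSS}, we replace the test sets by a finite family and use a union bound. The gain comes from the fact that most caps need to be specified only to polylogarithmic precision. To prove this we show that a polyhedron with few facets can be shrunk slightly without losing much of its measure, even if that measure is tiny. Nazarov's bound on the Gaussian surface area of polytopes (see \cite{KOS}) gives the analogous statement with additive error, whereas we need relative error.

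In this section $D=d+1$, and $\sigma$ is the uniform probability measure on $\Sigma=\sqrt D\,\Sp^{D-1}$. For a convex set $K$ with a distinguished point $z\in K$, write $K_s=z+s(K-z)$.

\begin{lem}\label{lem:shrink}
Let $R$ be large. Let $K\subset\R^D$ be a polyhedron with at most $e^{R^2}$ facets and $\gamma(K)\ge e^{-R^2}$. Suppose that $|z|\le R$ and that $K$ contains the ball of radius $e^{-R^2}$ around $z$. Then $\gamma(K_s)\ge\gamma(K)/2$ for $s\ge1-cR^{-8}$.
\end{lem}

\begin{proof}
For $1/2\le s\le1$ let $p(x)$ be the point of $K_s$ nearest to $x$, and let $r(x)=x-p(x)$. Let $E(x)$ be the span of the normals of the facets containing $p(x)$, and put $N(x)=\dim E(x)$. Then $r(x)\in E(x)$. Almost everywhere, the derivative of the Lipschitz map $r$ is the orthogonal projection $\Pi_{E(x)}$. For a standard Gaussian vector $g$, integration by parts gives, as in \cite{MW},
\[
\E\ip{r(g)}g=\E N(g)=:\bar N.
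\]
The facet normals span at most $e^{jR^2}$ subspaces $F$ of dimension $j$, and each has $\E\exp(|\Pi_Fg|^2/4)=2^{j/2}$. Thus $\E\max_F\exp(|\Pi_Fg|^2/4-2R^2\dim F)\le2$. By Jensen's inequality, $\E|\Pi_{E(g)}g|^2\le8R^2\bar N+3$.

Put $f(s)=\E|r(g)|^2$. The Cauchy--Schwarz inequality gives $\bar N^2\le f(s)(8R^2\bar N+3)$, so $\bar N\le10R^2(f(s)+1)$. Hence
\[
-f'(s)=\frac2s\,\E\ip{r(g)}{p(g)-z}\le4\big(\bar N+R\sqrt{f(s)}\big)\le CR^2(f(s)+1).
\]
By Gaussian concentration $f(1)\le CR^2$. So at $s=1-R^{-2}$ we still have $f(s)\le CR^2$ and $\bar N\le CR^4$. Fix this $s$. The set $G=\{|r|\le C_1R,\ N\le C_1R^4\}$ then has Gaussian measure at least $1/2$.

Let $\theta=e^{-2R^2}$. The map $\Phi(x)=p(x)+\theta r(x)$ is injective, with Jacobian $\theta^{N(x)}$. Since $\ip{p(x)}{r(x)}\ge\ip z{r(x)}$, it satisfies $|\Phi(x)|^2\le|x|^2+2R|r(x)|$. By the assumption on the ball around $z$, it maps $G$ into $K_{s_1}$, where $s_1=1-R^{-2}/2$. A change of variables gives $\gamma(K_{s_1})\ge e^{-CR^6}$. The function $s\mapsto\gamma(K_s)$ is log-concave, so $\gamma(K_{1-\eta})\ge\gamma(K)e^{-CR^8\eta}$ for $0\le\eta\le R^{-2}/2$.
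\end{proof}

\begin{lem}\label{lem:transfer}
Let $R$ be large, $R^6\le D$ and $\delta=R/\sqrt D$. If $K$ is convex, $z\in K$ and $|z|\le R$, then
\[
\sigma(K)\le C\gamma(K_{1+\delta})+e^{-R^2/10}\qquad\text{and}\qquad\gamma(K_{1-\delta})\le C\sigma(K)+e^{-R^2/10}.
\]
\end{lem}

\begin{proof}
The map $F(y)=y+(1-|y|/\sqrt D)z$ is a bijection of $\R^D$ with Jacobian in $[1/2,2]$. On the set
\[
G=\big\{y\colon\big||y|-\sqrt D\big|\le R,\ |\ip yz|\le R^2\big\}
\]
we have $\big||F(y)|^2-|y|^2\big|\le3$. So $F$ changes the Gaussian measure of subsets of $G$ by at most a constant factor. The image $F(G)$ contains the set defined in the same way with $R/2$ and $R^2/2$. Hence the complements of $G$ and $F(G)$ both have Gaussian measure at most $e^{-R^2/10}$.

Write $y\in G$ as $y=sx$ with $x\in\Sigma$ and $|s-1|\le\delta$. Then $F(y)=z+s(x-z)$. Thus $x\in K$ implies $F(y)\in K_{1+\delta}$, and $F(y)\in K_{1-\delta}$ implies $x\in K$. Both inequalities follow, since the direction of a Gaussian vector is uniform.
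\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound is trivial unless $d$ is large and $n\ge dk$, so we assume both. Put $R=5\sqrt{\ln n}$ and $\eta=R^{-9}$. Then $R^{20}\le CD$, so $\delta=R/\sqrt D\le C\eta$.

Let $P\subset\Sigma$ have $n$ points, and let $K$ be an intersection of $k$ closed half-spaces with $K\cap P=\emptyset$ and $\sigma(K)\ge1/n$. We will find a set $B$ with $B\cap P=\emptyset$ and $\sigma(B)\ge c\sigma(K)$, in a family $\cN$ which depends only on $n,d,k$ and satisfies
\begin{equation}\label{eq:entropy}
\ln|\cN|\le\Lambda:=C_1d\,(k\ln\ln n+\ln^2n).
\end{equation}
This proves the theorem. Indeed, with probability at least $1-e^{-\Lambda}$, a sample of $n$ independent uniform points meets every member of $\cN$ of measure at least $2\Lambda/n$.

\medskip\noindent\emph{Step 1: few thin directions.}
Let $\mu$ be $\sigma$ conditioned on $K$, and let $z$ be its barycenter. By Jensen's inequality,
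\[
e^{|z|^2}\le\int e^{\ip xz}\dd\mu\le n\int e^{\ip xz}\dd\sigma\le ne^{|z|^2/2},
\]
so $|z|\le R$. Write $K=\{y_i\le1\text{ for }i\le k\}$, where $y_i(x)=\ip{a_i}{x-z}$. Under $\mu$, each $1-y_i$ is nonnegative with mean $1$.

For an index set $J$ of size $q\le D-2$, let $\vol(J)$ be the $q$-dimensional volume of the parallelepiped spanned by $(a_j)_{j\in J}$, with $\vol(\emptyset)=1$. At least half of the mass of $\mu$ satisfies $\sum_{j\in J}(1-y_j)\le2q$. By Lemma~\ref{lem:vol}(iii) and the formula for the volume of a simplex,
\[
\vol(J)\le2n\,\frac{(2q)^q}{q!}\le2n\cdot6^q.
\]
In particular $|a_i|\le12n$, so $K$ contains the ball of radius $1/(12n)$ around $z$.

Choose $J$ maximizing $\vol(J)/12^{|J|}$. Comparison with the empty set gives $|J|\le\log_2(2n)\le R^2$. Adding an index to $J$, or exchanging one, shows that for all $i$
\[
a_i=\sum_{j\in J}c_{ij}a_j+b_i\qquad\text{with }|c_{ij}|\le1,\ |b_i|\le12,
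\]
where $b_i$ is orthogonal to the $a_j$, $j\in J$. Hence $y_i(x)=\sum_{j\in J}c_{ij}y_j(x)+\ip{b_i}x-t_i$ with $|t_i|\le12R$.

\medskip\noindent\emph{Step 2: a margin.}
By Lemma~\ref{lem:transfer}, $\gamma(K_{1+\delta})\ge c\sigma(K)$. Lemma~\ref{lem:shrink}, applied to $K_{1+\delta}$, gives $\gamma(K_{(1-\eta)(1-\delta)})\ge c\sigma(K)$. Lemma~\ref{lem:transfer}, applied to $K_{1-\eta}$, then gives $\sigma(K_{1-\eta})\ge c\sigma(K)$. By Markov's inequality, $\max_{j\in J}|y_j|>R^3$ has $\mu$-probability at most $1/R$. Therefore
\[
A=\{x\in\Sigma\cap K_{1-\eta}\colon|y_j(x)|\le R^3\text{ for }j\in J\}
\]
satisfies $\sigma(A)\ge c\sigma(K)$.

\medskip\noindent\emph{Step 3: rounding.}
Round $z$ and the vectors $a_j$, $j\in J$, to the grid $n^{-4}\Z^D$. This gives affine functions $\tilde y_j$ with $|\tilde y_j-y_j|\le1/n$ on $\Sigma$. Round the numbers $c_{ij}$ and $t_i$ to multiples $\tilde c_{ij}$ and $\tilde t_i$ of $R^{-15}$.

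For the vectors $b_i$ we use random rounding, as in \cite{KL}. Round each coordinate independently and without bias to a neighboring multiple of $R^{-11}/\sqrt D$, obtaining $\tilde b_i$. Put
\[
y_i^*(x)=\sum_{j\in J}\tilde c_{ij}\tilde y_j(x)+\ip{\tilde b_i}x-\tilde t_i
\]
and
\[
B=\{x\in\Sigma\colon|\tilde y_j(x)|\le2R^3\text{ for }j\in J,\ \ y_i^*(x)\le1-\eta/2\text{ for }i\le k\}.
\]
For fixed $x\in\Sigma$, Hoeffding's inequality gives
\[
\IP[|\ip{\tilde b_i-b_i}x|\ge\eta/8]\le2e^{-R^4/32}\le n^{-3}.
\]
If $|\tilde y_j(x)|\le2R^3$ for all $j\in J$, the other rounding errors sum to at most $3R^{-10}+R^2/n\le\eta/8$. So, with probability at least $1-n^{-2}$, such a point satisfies $|y_i^*(x)-y_i(x)|\le\eta/4$ for all $i$.

Thus each point of $P$ lies outside $B$, and each point of $A$ lies in $B$, with probability at least $1-n^{-2}$. Some outcome therefore has $B\cap P=\emptyset$ and $\sigma(B)\ge\sigma(A)/2$.

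Let $\cN$ consist of all sets $B$ which can arise in this way. There are at most $n^{CDR^2}$ choices for the functions $\tilde y_j$. Each $\tilde b_i$ is a grid point in the ball of radius $13$, so by comparing volumes it has at most $(CR^{11})^D$ possible values. Hence, given the $\tilde y_j$, there are at most $R^{CD}$ choices for each $y_i^*$. This gives \eqref{eq:entropy} and completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.

\bibitem{BW} K.~B\"or\"oczky, Jr. and G.~Wintsche. Covering the sphere by equal spherical balls. In \emph{Discrete and Computational Geometry}, Algorithms Combin.~25, pages 235--251. Springer, 2003.

\bibitem{CFR} H.~S.~M.~Coxeter, L.~Few, and C.~A.~Rogers. Covering space with equal spheres. \emph{Mathematika}, 6:147--157, 1959.

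\bibitem{CMK} M.~Csik\'os, N.~H.~Mustafa, and A.~Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{Few} L.~Few. Multiple packing of spheres. \emph{J. London Math. Soc.}, 39:51--54, 1964.

\bibitem{FGKMT} K.~Ford, B.~Green, S.~Konyagin, J.~Maynard, and T.~Tao. Long gaps between primes. \emph{J. Amer. Math. Soc.}, 31:65--105, 2018.

\bibitem{HK} S.~Hoehner and G.~Kur. On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607, 2025.

\bibitem{KL} B.~Klartag and G.~V.~Livshyts. The lower bound for Koldobsky's slicing inequality via random rounding. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.~2266. Springer, 2020.

\bibitem{KOS} A.~R.~Klivans, R.~O'Donnell, and R.~A.~Servedio. Learning geometric concepts via Gaussian surface area. In \emph{Proc. 49th FOCS}, pages 541--550, 2008.

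\bibitem{KPW} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\eps$-nets. \emph{Discrete Comput. Geom.}, 7:163--173, 1992.

\bibitem{Lit} A.~E.~Litvak. A remark on the minimal dispersion. \emph{Commun. Contemp. Math.}, 23, 2021.

\bibitem{LSS} A.~E.~Litvak, M.~Sonnleitner, and T.~Szczepanski. Minimal dispersion on the sphere. arXiv:2505.10929, 2025.

\bibitem{MW} M.~Meyer and M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28:1083--1104, 2000.

\bibitem{OAI} OpenAI. Translative covering densities of order $n\log n$. Preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{PS} N.~Pippenger and J.~Spencer. Asymptotic behavior of the chromatic index for hypergraphs. \emph{J. Combin. Theory Ser. A}, 51:24--42, 1989.

\bibitem{PR} J.~Prochno and D.~Rudolf. The minimal spherical dispersion. \emph{J. Geom. Anal.}, 34, 2024.

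\bibitem{Rod} V.~R\"odl. On a packing and covering problem. \emph{European J. Combin.}, 6:69--78, 1985.

\bibitem{Rog} C.~A.~Rogers. A note on coverings. \emph{Mathematika}, 4:1--6, 1957.

\bibitem{RT} G.~Rote and R.~F.~Tichy. Spherical dispersion with an application to polygonal approximation of curves. \emph{Anz. \"Osterreich. Akad. Wiss. Math.-Natur. Kl.}, 132:3--10, 1995.

\bibitem{Sid} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633, 1967.

\end{thebibliography}

\end{document}
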